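\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\vect}{\mathbf}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathbb{D}}

\title{A Hybrid GMRES Method with\\ Logarithmically Many Synchronizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-synchronization formulations of GMRES need one global reduction per
iteration, and $s$-step formulations need at least one every $s$ iterations.
We show that the convergence guaranteed by the pseudospectral bound for GMRES
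can be obtained with exponentially fewer reductions. Let $A$ have order $n$,
with $1/2\le\|A\|_2\le1$. Suppose that some residual polynomial of degree $k$
has modulus at most $\delta$ on the $\delta$-pseudospectrum, where
$\delta\le10^{-6}/\max\{n,k\}$. We give a randomized, transpose-free method
that knows neither this polynomial nor $k$. With probability at least
$1-\delta^2$, it returns a backward stable solution of $A\vect{x}=\vect{b}$
after $\OO(k)$ matrix-vector products and at most $\log_2k+6$ global
reductions in total. The matrix may be non-normal, defective or indefinite.
Vectors and messages use $\OO(\log(1/\delta))$ bits per entry, with worst-case
rounding errors. Scalar computations are exact and take polynomial time. The
constants are large. Conversely, for sufficiently small $\delta$ and the same
precision, deterministic algorithms that work in the Krylov space of
$\vect{b}$ need $\Omega(\log k/\log\log k)$ reductions.
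\end{abstract}

\section{Introduction}

Let $A$ be a complex $n\times n$ matrix, scaled so that $1/2\le\|A\|_2\le1$,
and let $A\vect{x}=\vect{b}$ be solved by the generalized minimal residual
method (GMRES) \cite{Saad86} from a zero initial guess. After $m$ steps the
Arnoldi process has produced an expansion $AV_m=V_{m+1}H_{m+1,m}$. The residual
$\vect{r}_m=p(A)\vect{b}$ is minimal over all residual polynomials, that is,
over $\deg p\le m$ with $p(0)=1$. A computed solution is judged by its
norm-wise backward error
\begin{equation}
\beta(\vect{x})=\frac{\|\vect{b}-A\vect{x}\|_2}{\|\vect{b}\|_2+\|A\|_2\|\vect{x}\|_2}.
\end{equation}
The Householder and modified Gram-Schmidt implementations reduce $\beta$ to the
level of the rounding errors when $A$ is numerically nonsingular
\cite{Drkosova95,Paige06}.

The entries of $H_{m+1,m}$ are inner products, and on a parallel computer each
batch of inner products is a global reduction. \'Swirydowicz et
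al.~\cite{Swirydowicz20} and Bielich et al.~\cite{Bielich22} reduced the cost
to one reduction per iteration. Thomas et al.~\cite{Thomas22} treated
Gram-Schmidt as a relaxation method that can be iterated. They analyzed a GMRES
algorithm with two reductions per iteration, proposed another with one, and
tested them on highly non-normal matrices. The $s$-step methods
\cite{Bai94,Hoemmen10,Imberti17} synchronize once per block of basis vectors,
or a few times. Carson and Ma \cite{CarsonMa24a,CarsonMa24b} showed that their
backward error bounds depend on the condition number of the basis. This number
can grow exponentially with $s$ unless the basis is well adapted to $A$
\cite{Philippe12}.

These results leave open how many reductions the \emph{convergence} of GMRES
requires. For a general matrix, the standard description of that convergence
uses the pseudospectra $\Lambda_\delta=\{z:\sigma_{\min}(A-zI)\le\delta\}$.
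Trefethen's bound \cite{TrefethenEmbree05} is
\begin{equation}\label{eq:psa}
\frac{\|\vect{r}_m\|_2}{\|\vect{b}\|_2}\le
\frac{\operatorname{length}(\partial\Lambda_\delta)}{2\pi\delta}\;
\min_{\deg p\le m,\ p(0)=1}\ \max_{z\in\Lambda_\delta}|p(z)| .
\end{equation}
The first factor is at least one. The second is at least $e^{-m\gamma}$, where
$\gamma$ is the value at the origin of the Green's function of $\Lambda_\delta$,
and $e^{-\gamma}$ is its asymptotic convergence factor \cite{Driscoll98}. We
take $\delta$ to be a power of two, write $\ell=\ln(1/\delta)$, and assume
\begin{equation}\label{eq:H}
k\gamma\ge\ell,\qquad \max\{n,k\}\le10^{-6}/\delta .
\end{equation}
The first inequality holds whenever some residual polynomial of degree $k$ is
bounded by $\delta$ on $\Lambda_\delta$.

If $\Lambda_\delta$ were known, such a polynomial could be designed without any
inner products. Hybrid methods estimate a suitable region from Arnoldi or
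related information and then switch to a polynomial iteration. They were
developed by Manteuffel \cite{Manteuffel78}, Saad \cite{Saad87}, Nachtigal et
al.~\cite{Nachtigal92} and Starke and Varga \cite{Starke93}, and they are the
closest relatives of our method. However, $m$ Arnoldi steps for the estimate
again cost $m$ reductions. We know of no published bound on the number of
reductions needed to learn an adequate region in finite precision. The
corresponding question for matrix-vector products was recently studied by Chen
et al.~\cite{Chen26}.

\subsection*{Contributions}
We present a randomized hybrid method and prove that, under \eqref{eq:H} and
with probability at least $1-\delta^2$, it is backward stable and needs at most
$\log_2k+6$ reductions (Theorem~\ref{thm:main}). Vector operations may commit
arbitrary relative errors of size $\delta^{85}$. The numbers of products,
stored vectors, vector operations and communicated words are of the same order
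as for $k$ steps of GMRES. No assumption is made on the conditioning of a Krylov
basis, on the eigenvectors, or on the shape of $\Lambda_\delta$. If $k$ is known
and $A$ can be applied in multiword arithmetic, then $\OO(\log\log k)$
reductions suffice at the same order of cost (Corollary~\ref{cor:prec}). At
fixed precision, the logarithmic bound is optimal up to a factor $\log\log k$
for deterministic Krylov algorithms and sufficiently small $\delta$
(Theorem~\ref{thm:lower}).

The method iterates on the whole Krylov basis. Each pass regenerates the basis,
without inner products, from polynomials orthogonal on the current enclosure of
the pseudospectrum. One Gram matrix then shows which shifted systems can be
solved in that basis, and those shifts are removed from the enclosure. The main
step is to show that the smaller enclosure supports a basis of twice the degree
at the same precision.

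The method competes with the bound \eqref{eq:psa}. It does not reproduce the
GMRES iterates, which can converge faster than that bound. Our constants are not
optimized, and they give no useful guarantee in IEEE double precision.

Section~2 constructs the basis recurrence, and Section~3 analyzes its rounding
errors. The solver and the main theorem appear in Section~4. Section~5 contains
examples and the lower bound.

{\it Notation.} Bold lowercase letters are vectors. $\PP_N$ is the space of
complex polynomials of degree at most $N$ in the variable $w$. We write
$\|p\|_K=\max_K|p|$ and $\DD=\{z:|z|\le2\}$. Let $K$ be compact with finitely
many components, none of them a point. Its Green's function $g_K$ is continuous
on $\mathbb{C}$. It is positive and harmonic on the unbounded component of
$\mathbb{C}\setminus K$, vanishes elsewhere, and equals $\ln|z|+\OO(1)$ at
infinity. It decreases when $K$ grows, and outside a disc with center $a$ and
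radius $r$ it is $\ln(|z-a|/r)$. The Bernstein--Walsh inequality
\cite{Ransford95} states that
\begin{equation}\label{eq:BW}
|p(z)|\le e^{Ng_K(z)}\|p\|_K,\qquad p\in\PP_N,\ z\in\mathbb{C}.
\end{equation}
Thus $\gamma=g_{\Lambda_\delta}(0)$. Since $\Lambda_\delta$ contains the disc of
radius $\delta$ about an eigenvalue, $\gamma\le\ell$, and \eqref{eq:H} implies
$k\ge1$. In Sections~2--4 we have $n\le10^{-6}/\delta$, and every degree $N$
satisfies $1\le N\le10^{-3}/\delta$.

\section{Synchronization-free Gram-Schmidt Recurrences}

Let $\Omega\subset\DD$ be a nonempty set known to every processor. We apply
Gram-Schmidt to polynomials, in an inner product attached to $\Omega$, and use
the resulting Hessenberg matrix to generate vectors. Bases of this kind appear
in \cite{Saad87,Philippe12}. Here $\Omega$ may have many components of very
different sizes, so the inner product is assembled from small circles.

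Let $\rho=\delta^2$. For a finite subset $C$ of the lattice
$\frac{\rho}{2}(\mathbb{Z}+i\mathbb{Z})$, define
\[
\|p\|_\mu^2=\sum_{c\in C}\frac1{2\pi}\int_0^{2\pi}|p(c+\rho e^{i\theta})|^2\,d\theta .
\]
The centers are chosen greedily, in the manner of Leja points. In
Algorithm~\ref{alg:basis}, the starting block $G$ has one or two columns.

\begin{algorithm}[H]
\caption{Basis of degree $N$ adapted to $\Omega$, started from $G$}\label{alg:basis}
\begin{algorithmic}[1]
\State $C=\{\text{a lattice point nearest to some point of }\Omega\}$
\While{there are $z\in\Omega$ and $p\in\PP_N$ with $|p(z)|>2\|p\|_\mu$}
  \State add to $C$ a lattice point nearest to $z$
\EndWhile
\State Orthogonalize $1,w,\dots,w^N$, giving $p_0,\dots,p_N$
\State Scale each $p_j$ by a power of two so that $1/2<\|p_j\|_\mu\le1$
\State Define $h_{ij}$ by $wp_j=\sum_{i\le j+1}h_{ij}p_i$
\State $W_0=p_0G$
\For{$j=0,\dots,N-1$}
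  \State $W_{j+1}=\bigl(AW_j-\sum_{i\le j}h_{ij}W_i\bigr)/h_{j+1,j}$
  \Comment{No Synchronization}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mu}
The while loop ends with $|C|=\OO(N^2\ell)$. All the circles lie within distance
$2\delta^2$ of $\Omega$, and
\begin{align}
|p(z)|&\le2\|p\|_\mu && (p\in\PP_N,\ z\in\Omega),\label{eq:M1}\\
\|1\|_\mu&\le10\,\delta^{-2},\label{eq:M2}\\
\|f\|_\mu&\le N\delta^{-2}\,\|(w-z)f\|_\mu && (f\in\PP_{N-1},\ z\in\mathbb{C}).\label{eq:M3}
\end{align}
\end{lemma}

\begin{proof}
A lattice point $c$ nearest to $z$ has $|z-c|\le\rho/2$. Write
$p=\sum_ja_j((w-c)/\rho)^j$. The circle about $c$ contributes $\sum|a_j|^2$ to
$\|p\|_\mu^2$, and the Cauchy--Schwarz inequality gives
$|p(z)|^2\le\frac43\sum|a_j|^2$. Hence no center is selected twice. At most
$(10/\rho)^2$ lattice points are eligible, so the loop ends, and
\eqref{eq:M1} and \eqref{eq:M2} hold.

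When a circle is added, it contributes more than $3\|p\|_\mu^2$ for the
polynomial $p$ found in Step~2. The Gram determinant of $1,w,\dots,w^N$ is
therefore multiplied by at least four. It starts at $\rho^{N(N+1)}$. The circles
lie in $|w|\le3$, so by Hadamard's inequality it never exceeds
$|C|^{N+1}3^{N(N+1)}$. Together with $|C|\le100\delta^{-4}$, this gives
$|C|=\OO(N^2\ell)$.

It suffices to prove \eqref{eq:M3} for one circle. Put $v=(w-c)/\rho$ and
$\zeta=(z-c)/\rho$. If $f=\sum_{j<N}b_jv^j$, then $(v-\zeta)f$ has coefficients
$a_j=b_{j-1}-\zeta b_j$, where $b_{-1}=b_N=0$. For $|\zeta|\le1$ we obtain
$|b_j|\le\sum_{i>j}|a_i|$, and for $|\zeta|>1$ we obtain
$|b_j|\le\sum_{i\le j}|a_i|$. Each sum has at most $N$ terms, so
$\sum|b_j|^2\le N^2\sum|a_j|^2$.
\end{proof}

By the scaling in Step~6, the coefficients of $p=\sum c_jp_j$ satisfy
$\|\vect{c}\|_2\le2\|p\|_\mu$. In particular, $|h_{ij}|\le6$.

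\section{Rounding error analysis}

Operations on vectors of length $n$ are assumed to satisfy
\begin{equation}\label{eq:model}
\begin{gathered}
\|\fl(A\vect{x})-A\vect{x}\|_2\le\eps\|\vect{x}\|_2,\qquad
|\fl(\vect{y}^*\vect{x})-\vect{y}^*\vect{x}|\le\eps\|\vect{x}\|_2\|\vect{y}\|_2,\\
\Bigl\|\fl\Bigl(\sum c_i\vect{x}_i\Bigr)-\sum c_i\vect{x}_i\Bigr\|_2
\le\eps\sum|c_i|\,\|\vect{x}_i\|_2 .
\end{gathered}
\end{equation}
The last bound includes the rounding of the coefficients $c_i$. Scaling by a
power of two is exact. The errors are otherwise arbitrary. Barring underflow and
overflow, binary floating-point arithmetic with unit roundoff $u$ satisfies
\eqref{eq:model} with $\eps=\OO((n^{3/2}+N)u)$ \cite{Higham02}. The same bounds
then hold for blocks, with the Frobenius norm and inner product.

A \emph{reduction} delivers a batch of computed inner products to all
processors. Computations that involve no vectors of length $n$, such as
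Steps~1--7 above, are replicated and exact. Their cost is bounded in Section~4.

We use the following form of the Cauchy integral estimate. For every polynomial
$p$ and $0<\eta\le1$,
\begin{equation}\label{eq:cauchy}
\|p(A)\|_2\le48\,\eta^{-2}\,\|p\|_{\Lambda_\eta}.
\end{equation}
To see this, tile the plane with closed squares of side $\eta/3$, and let $U$ be
the union of those that meet $\Lambda_{\eta/2}$. The function
$\sigma_{\min}(A-zI)$ is $1$-Lipschitz, so $U\subset\Lambda_\eta\subset\DD$.
Comparing areas shows that $\partial U$ has length at most $48\pi/\eta$. The set
$\Lambda_{\eta/2}$ lies in the interior of $U$, so the resolvent norm on
$\partial U$ is at most $2/\eta$. Integration over $\partial U$ gives
\eqref{eq:cauchy}.

Let $W_j$ now denote the computed blocks, and for $p=\sum c_jp_j$ put
$\WW p=\sum c_jW_j$. The recurrence is stable whenever $\Omega$ contains a
smaller pseudospectrum. The error representation in the proof is the usual one
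for perturbed Krylov recurrences; see Zemke \cite{Zemke07}.

\begin{lemma}\label{lem:rec}
Let $\Lambda_{\delta^6}\subset\Omega$ and $\eps\le\delta^{19}$. For all
$p\in\PP_N$ and $j\le N$,
\begin{gather}
\|p(A)\|_2\le96\,\delta^{-12}\|p\|_\mu,\qquad
\|W_j\|_F\le100\,\delta^{-12}\|G\|_F,\label{eq:size}\\
\|\WW p-p(A)G\|_F\le\eps\,\delta^{-31}\|p\|_\mu\|G\|_F .\label{eq:err}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:cauchy} and \eqref{eq:M1}. Let
$\omega=\max_j\|W_j\|_F$. By \eqref{eq:model},
\[
\sum_{i\le j+1}h_{ij}W_i=AW_j+F_j,\qquad
\|F_j\|_F\le(3+6N)\eps\omega\le9N\eps\omega .
\]
Define the linear map $\mathcal F$ on $\PP_{N-1}$ by $\mathcal Fp_j=F_j$. Then
$\WW(wf)=A\,\WW f+\mathcal Ff$ and $\WW1=G$. By induction,
$\WW w^m=A^mG+\sum_{a+b=m-1}A^a\mathcal Fw^b$. By linearity,
\[
\WW p-p(A)G=\sum_{i<N}a_i(A)F_i,\qquad\text{where}\quad
\frac{p(w)-p(z)}{w-z}=\sum_{i<N}a_i(z)\,p_i(w).
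\]
For $z\in\Omega$, Lemma~\ref{lem:mu} gives
\[
|a_i(z)|\le2N\delta^{-2}\,\|p-p(z)\|_\mu\le42N\delta^{-4}\|p\|_\mu .
\]
The $a_i$ are polynomials, so \eqref{eq:cauchy} applies to them with
$\eta=\delta^6$. Since $N\le10^{-3}/\delta$,
\[
\|\WW p-p(A)G\|_F\le N\cdot48\delta^{-12}\cdot42N\delta^{-4}\cdot9N\eps\omega\,\|p\|_\mu
\le10^{-4}\eps\delta^{-19}\omega\|p\|_\mu .
\]
Taking $p=p_j$ yields $\omega\le96\delta^{-12}\|G\|_F+10^{-4}\omega$. This proves
the second bound in \eqref{eq:size}, and \eqref{eq:err} follows.
\end{proof}

A single reduction computes the Hermitian Gram matrix
$\Gamma_{ij}=\fl(\operatorname{tr}W_i^*W_j)$. As in shifted Cholesky $QR$
\cite{Fukaya20}, we add a term that dominates its errors. For $p=\sum c_jp_j$,
set
\begin{equation}\label{eq:Edef}
E(p)=\vect{c}^*\Gamma\vect{c}+2\eps\delta^{-44}\|p\|_\mu^2 .
\end{equation}

\begin{lemma}\label{lem:gram}
Under the assumptions of Lemma~\ref{lem:rec}, and if $\|G\|_F^2\le3$, the form
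$E$ is positive definite and
\begin{equation}\label{eq:E}
\|p(A)G\|_F^2\le E(p)\le\|p(A)G\|_F^2+\eps\delta^{-45}\|p\|_\mu^2,
\qquad p\in\PP_N .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:size}, each entry of $\Gamma$ has error at most
$\eps\delta^{-25}$. This remains true if the entries are rounded to multiples of
$\eps$, which we do. Since $\|\vect{c}\|_1^2\le4(N+1)\|p\|_\mu^2$,
\[
\bigl|\vect{c}^*\Gamma\vect{c}-\|\WW p\|_F^2\bigr|\le\eps\delta^{-26}\|p\|_\mu^2 .
\]
By \eqref{eq:size} and \eqref{eq:err},
\[
\bigl|\|\WW p\|_F^2-\|p(A)G\|_F^2\bigr|
\le3\cdot\eps\delta^{-31}\cdot193\,\delta^{-12}\|p\|_\mu^2 .
\]
The two errors sum to at most $\eps\delta^{-44}\|p\|_\mu^2$, and the claims follow
from \eqref{eq:Edef}.
\end{proof}

\section{Log-Reduce Hybrid GMRES}

Krylov spaces are invariant under shifts of $A$, so one Gram matrix defines a
damped GMRES least squares problem for every shift $z$. Its optimal value is
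\begin{equation}\label{eq:J}
J(z)=\min_{f\in\PP_{N-1}}\ E\bigl(1-(w-z)f\bigr)+\delta^{12}E(f).
\end{equation}
With $X=f(A)G$, the first term measures the residual $G-(A-zI)X$ and the second
measures $X$. Algorithm~\ref{alg:main} discards the shifts for which both are
small. It takes a sequence of degrees $1=N_0\le N_1\le\cdots$, and the default is
$N_t=2^t$. It reports failure if an enclosure is empty or a degree exceeds
$10^{-3}/\delta$.

\begin{algorithm}[H]
\caption{Log-Reduce Hybrid GMRES}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the two columns of $G_0$ independently and uniformly from the unit sphere of $\mathbb{C}^n$
\State Round $G_0$ to $G$, with $\|G-G_0\|_F\le\delta^4$, and set $\Omega_0=\DD$
\For{$t=1,2,\dots$}
  \State Run Steps 1--7 of Algorithm~\ref{alg:basis} with $\Omega=\Omega_{t-1}$ and $N=N_t$
  \State $f_*=\operatorname{argmin}_{f\in\PP_{N-1}}\|1-wf\|_\mu$
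  \State \textbf{if} $\|1-wf_*\|_\mu\le\delta^{14}$ \textbf{then} leave the loop\label{step:test}
  \State Generate $W_0,\dots,W_N$ from $G$
  \State Compute $\Gamma$ \Comment{Global Synchronization}
  \State $\Omega_t=\{z\in\DD:J(z)>\delta^8\}$
\EndFor
\State $\vect{x}_0=0$
\For{$j=0,1,\dots$} \Comment{No Synchronization}
  \State $\bar{\vect{r}}=\vect{b}-A\vect{x}_j$
  \State Generate $W_0,\dots,W_{N-1}$ from $\bar{\vect{r}}$ with the last recurrence
  \State $\vect{d}=\WW f_*$, \quad $\vect{x}_{j+1}=\vect{x}_j+\vect{d}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection*{The random starting block}
Randomness ensures that no point of $\Lambda_{\delta^6}$ is discarded. It plays
the same role as in Dixon's norm estimator \cite{Dixon83}. The second column
makes the conclusion uniform in $z$.

\begin{lemma}\label{lem:G}
With probability at least $1-\delta^2$, for every $z\in\Lambda_{\delta^6}$ there
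is a unit vector $\vect{y}$ with
\begin{equation}\label{eq:G}
\|\vect{y}^*(A-zI)\|_2\le2\delta^6,\qquad\|\vect{y}^*G\|_2>3\delta^4 .
\end{equation}
\end{lemma}

\begin{proof}
A maximal $\delta^6$-separated subset of $\Lambda_{\delta^6}$ has at most
$5\delta^{-12}$ points, by comparison of areas. For each such point $z'$, fix a
unit vector $\vect{y}$ with $\|\vect{y}^*(A-z'I)\|_2\le\delta^6$. It satisfies the
first inequality for all $z$ within $\delta^6$ of $z'$. A column $\vect{g}$ of
$G_0$ has $|\vect{y}^*\vect{g}|\le\tau$ with probability
$1-(1-\tau^2)^{n-1}\le n\tau^2$. Hence $\|\vect{y}^*G_0\|_2>4\delta^4$ for all the
chosen vectors, except with probability at most
$5\delta^{-12}(16n\delta^8)^2\le\delta^2$. Rounding changes these norms by at most
$\delta^4$.
\end{proof}

This event depends only on $A$ and $G_0$. The rest of the analysis is
deterministic, so the rounding errors may depend on $G$.

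\subsection*{Polynomials of nearly extremal growth}
Let $K$ be the union of the closed discs of radius $\delta/2$ centered in
$\Lambda_{\delta/2}$, and let $g=g_K$. Then
$\Lambda_{\delta/2}\subset K\subset\Lambda_\delta$, so $g(0)\ge\gamma$. The
algorithm knows neither $K$ nor $g$.

We need \eqref{eq:BW} to be nearly attained at every degree, even when $K$ has
more components than the polynomial has zeros. For Jordan domains, Faber
polynomials serve this purpose \cite{Chen26}. For $K$ we use the duality proof of
the Bernstein--Walsh theorem, described in \cite{Levenberg06}, and track the
constants.

\begin{lemma}\label{lem:ext}
For every $z\in\DD$ there is $q\in\PP_N$ with $q(z)=1$ and
\begin{equation}\label{eq:qK}
\|q\|_K\le\delta^{-2}e^{-Ng(z)} .
\end{equation}
If $g\le\gamma_\Omega$ on $\Omega$, then also
\begin{equation}\label{eq:qmu}
\|q\|_\mu\le\delta^{-5}e^{N(\gamma_\Omega-g(z))} .
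\end{equation}
\end{lemma}

\begin{proof}
If $e^{Ng(z)}\le2$, then $q=1$ satisfies \eqref{eq:qK}. Otherwise $z$ lies in the
unbounded component $U$ of $\mathbb{C}\setminus K$. Shrink each disc in the
definition of $K$ about its center by the factor $N/(N+1)$, and call the union
$K_0$. Its distance from $\partial U$ is at least $\eta=\delta/(2N+2)$. Applying
\eqref{eq:BW} to each disc gives $\|p\|_K\le e\|p\|_{K_0}$ on $\PP_N$.

Let $\Phi=\max\{|p(z)|:p\in\PP_N,\ \|p\|_{K_0}\le1\}$. By the Hahn--Banach and
Riesz theorems, there is a complex measure $\nu$ on $K_0$ of total variation
$\Phi$ with $\int p\,d\nu=p(z)$ on $\PP_N$. The function
\[
\Psi(\zeta)=(\zeta-z)\left(\frac1{\zeta-z}-\int\frac{d\nu(w)}{\zeta-w}\right)
\]
is holomorphic off $K_0$, with $\Psi(z)=1$, and $|\Psi|\le1+4\Phi/\eta$ on
$\partial U$. The moments of $\nu$ agree with the powers of $z$ up to degree $N$,
so $\Psi(\zeta)=\OO(\zeta^{-N-1})$ at infinity. Thus $\ln|\Psi|+(N+1)g$ is
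subharmonic on $U$ and bounded above near infinity. The maximum principle gives
\[
e^{(N+1)g(z)}\le1+4\Phi/\eta,\qquad\text{and hence}\qquad
\Phi\ge\tfrac18\eta\,e^{Ng(z)} .
\]
Normalizing an extremal polynomial gives $q$ with $q(z)=1$ and
$\|q\|_K\le e/\Phi\le16e(N+1)\delta^{-1}e^{-Ng(z)}$. This proves \eqref{eq:qK}.

A point on one of the circles has the form $z'+h$, with $z'\in\Omega$ and
$|h|\le2\delta^2$. Applying \eqref{eq:BW} to the discs that form $K$ gives
\[
\|q(\cdot+h)\|_K\le(1+4\delta)^N\|q\|_K\le2\|q\|_K .
\]
Applying it to $K$ then gives $|q(z'+h)|\le2e^{N\gamma_\Omega}\|q\|_K$. Now
\eqref{eq:M2} and \eqref{eq:qK} imply \eqref{eq:qmu}.
\end{proof}

\subsection*{One reduction doubles the degree}
The precision needed in a pass depends only on the ratio of successive degrees.

\begin{lemma}\label{lem:double}
Assume the conclusion of Lemma~\ref{lem:G}. Suppose that pass $t$ is executed
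with $\eps\le\delta^{45+20s_t}$, where $s_t=N_t/N_{t-1}$. Then every enclosure
produced satisfies
\begin{equation}\label{eq:inv}
\Lambda_{\delta^6}\subset\Omega_t\subset\{z:g(z)\le10\ell/N_t\}.
\end{equation}
If \eqref{eq:H} holds and $N_{t-1}\ge30k$, then the test in Step~\ref{step:test}
succeeds in pass $t$.
\end{lemma}

\begin{proof}
The set $K$ contains a disc of radius $\delta/2$ about an eigenvalue. Hence
$g\le\ln(6/\delta)\le10\ell$ on $\DD$, which proves \eqref{eq:inv} for $t=0$.
Assume \eqref{eq:inv} for $t-1$, and write $N=N_t$ and $s=s_t\ge1$.
Lemma~\ref{lem:gram} applies in pass $t$.

Suppose that $z\in\Lambda_{\delta^6}$ and $J(z)\le\delta^8$. Let $f$ attain the
minimum in \eqref{eq:J}, and put $X=f(A)G$. By \eqref{eq:E},
\[
\|G-(A-zI)X\|_F\le\delta^4,\qquad\|X\|_F\le\delta^{-2}.
\]
For the vector $\vect{y}$ in \eqref{eq:G}, this gives
$\|\vect{y}^*G\|_2\le\delta^4+2\delta^6\delta^{-2}=3\delta^4$, a contradiction.
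This proves the first inclusion.

Now let $z\in\DD$ with $Ng(z)>10\ell$. Take $q$ from Lemma~\ref{lem:ext} and write
$q=1-(w-z)f$. By \eqref{eq:qK} and \eqref{eq:cauchy} with $\eta=\delta/2$,
\[
\|q(A)G\|_F\le192\,\delta^{-2}\cdot\delta^{8}\cdot\sqrt3\le\delta^5 .
\]
Since $g(z)>0$, we have $z\notin\Lambda_{\delta/2}$, and therefore
\[
\|f(A)G\|_F=\|(A-zI)^{-1}(G-q(A)G)\|_F\le4/\delta .
\]
The induction hypothesis allows $N\gamma_\Omega=10s\ell$ in \eqref{eq:qmu}.
With \eqref{eq:M2} and \eqref{eq:M3}, we obtain
\[
\|q\|_\mu\le\delta^{5-10s},\qquad
\delta^6\|f\|_\mu\le N\delta^4\bigl(10\delta^{-2}+\|q\|_\mu\bigr)\le\delta^{5-10s}.
\]
The upper bound in \eqref{eq:E} now yields
\[
J(z)\le\delta^{10}+16\delta^{10}+2\eps\delta^{-45}\delta^{10-20s}
\le19\delta^{10}\le\delta^8 .
\]
Hence $z\notin\Omega_t$, which proves the second inclusion.

Finally, let $N_{t-1}\ge30k$. Then $g(0)\ge\gamma\ge30\ell/N_{t-1}$, while
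$g\le10\ell/N_{t-1}$ on $\Omega_{t-1}$. For $z=0$, \eqref{eq:qmu} gives a residual
polynomial with $\|q\|_\mu\le\delta^{15}$, so the test succeeds.
\end{proof}

\subsection*{Backward stability}
The second loop is iterative refinement with a polynomial solver. Its analysis
follows the standard pattern \cite[Chapter~12]{Higham02}.

\begin{theorem}\label{thm:main}
Let $1/2\le\|A\|_2\le1$, and assume \eqref{eq:H}. Run Algorithm~\ref{alg:main}
with $N_t=2^t$, under the model \eqref{eq:model} with $\eps\le\delta^{85}$. With
probability at least $1-\delta^2$, the following statements hold for all
$\vect{b}\ne0$ and all admissible rounding errors.
\begin{enumerate}
\item The first loop ends after at most $\log_2k+6$ reductions and $240k$
products with $A$. The reductions carry $\OO(k^2)$ numbers in total.
\item Each step of the second loop uses at most $120k$ products and no
reduction, and
\begin{equation}\label{eq:final}
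\|\vect{b}-A\vect{x}_j\|_2\le\delta^j\|\vect{b}\|_2+10\eps\|A^{-1}\vect{b}\|_2 .
\end{equation}
In particular, $\beta(\vect{x}_j)\le24\eps$ as soon as $\delta^j\le\eps$.
\item The first loop, and each step of the second, use $\OO(nk^2)$ further
operations on vector entries and $\OO(k)$ stored vectors. The exact scalar
computations take a number of bit operations polynomial in $k$ and $\log(1/\eps)$.
\end{enumerate}
\end{theorem}

For $\eps=\delta^{85}$, backward stability is reached after $85$ refinement steps,
so the total number of products is $\OO(k)$.

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:G}, and let
$R=\lceil\log_2(30k)\rceil\le\log_2k+6$. The degrees up to $N_{R+1}<120k$ are at
most $10^{-3}/\delta$. By Lemma~\ref{lem:double}, the first loop is left no later
than pass $R+1$, before the reduction of that pass. It uses at most
$2\sum_{t\le R}2^t<240k$ products and communicates $\OO(\sum_{t\le R}4^t)=\OO(k^2)$
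numbers. This proves the first statement.

On exit, $\Lambda_{\delta^6}\subset\Omega$. By \eqref{eq:size},
$\|I-Af_*(A)\|_2\le96\delta^2$. By \eqref{eq:M2} and \eqref{eq:M3},
$\|f_*\|_\mu\le\delta^{-5}$. The recurrence error \eqref{eq:err} and the rounding
error in the sum $\WW f_*$ are each at most
$\eps\delta^{-36}\|\bar{\vect{r}}\|_2$. The computed correction therefore satisfies
\[
\|\bar{\vect{r}}-A\vect{d}\|_2\le(96\delta^2+2\eps\delta^{-36})\|\bar{\vect{r}}\|_2
\le\tfrac15\delta\|\bar{\vect{r}}\|_2 .
\]
Since $\gamma>0$, the origin is outside $\Lambda_\delta$. Thus
$\|A^{-1}\|_2<1/\delta$ and $\|\vect{d}\|_2\le2\|\bar{\vect{r}}\|_2/\delta$.

Let $\vect{r}_j=\vect{b}-A\vect{x}_j$ and $\vect{x}_*=A^{-1}\vect{b}$. By
\eqref{eq:model},
$\|\bar{\vect{r}}-\vect{r}_j\|_2\le\eps(\|\vect{b}\|_2+3\|\vect{x}_j\|_2)$, and the
update of $\vect{x}_j$ has error at most $\eps(\|\vect{x}_j\|_2+\|\vect{d}\|_2)$.
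Consequently,
\[
\|\vect{r}_{j+1}\|_2\le\tfrac14\delta\|\vect{r}_j\|_2
+\eps\bigl(2\|\vect{b}\|_2+7\|\vect{x}_j\|_2\bigr)
\le\delta\|\vect{r}_j\|_2+9\eps\|\vect{x}_*\|_2 .
\]
Here we used $\|\vect{b}\|_2\le\|\vect{x}_*\|_2$ and
$\|\vect{x}_j-\vect{x}_*\|_2\le\|\vect{r}_j\|_2/\delta$. Summation gives
\eqref{eq:final}. If $\delta^j\le\eps$, then
$\|\vect{r}_j\|_2\le11\eps\|\vect{x}_*\|_2$ and
$\|\vect{x}_j\|_2\ge(1-11\eps/\delta)\|\vect{x}_*\|_2$, so
$\beta(\vect{x}_j)\le24\eps$. Each step uses $N<120k$ products.

The bounds on vector work and storage follow from the recurrence. For the scalar
work, we may take $\eps$ rational with $\OO(\log(1/\eps))$ bits. The centers have
$\OO(\ell)$ bits and number $\OO(N^2\ell)$. Hence the polynomials $p_j$, the
coefficients $h_{ij}$, the form $E$ and the minimizer $f_*$ are obtained by
rational linear algebra on data of polynomial length. The value $J(z)$ is a Schur
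complement. It is a quotient of two polynomials of degree $\OO(N)$ in
$(\operatorname{Re}z,\operatorname{Im}z)$, with positive denominator. The
condition on $z$ in Step~2 of Algorithm~\ref{alg:basis} is
$\sum_j|p_j(z)|^2/\|p_j\|_\mu^2>4$. That step therefore asks for a point of the
plane satisfying at most three polynomial inequalities of degree $\OO(N)$. In a
fixed number of variables, solvability can be decided, and an algebraic solution
computed and rounded, in time polynomial in the degrees and coefficient lengths
\cite{Basu06}.
\end{proof}

\begin{corollary}\label{cor:gmres}
Suppose that the right-hand side of \eqref{eq:psa} is at most $\eta\le\delta$ at
step $m$, and that $\max\{n,m\}\le10^{-6}/\delta$. Let $\eps\le\delta^{85}$. With
probability at least $1-\delta^2$, Algorithm~\ref{alg:main} reaches a residual of
norm at most $\eta\|\vect{b}\|_2+10\eps\|A^{-1}\vect{b}\|_2$ with at most $480m$
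products and $\log_2m+6$ reductions.
\end{corollary}

\begin{proof}
By \eqref{eq:BW}, $e^{-m\gamma}\le\eta$. Hence \eqref{eq:H} holds with
$k=m\ell/\ln(1/\eta)\le m$. Take $j=\lceil\ln(1/\eta)/\ell\rceil\le2m/k$ in
Theorem~\ref{thm:main}.
\end{proof}

\subsection*{Longer words and fewer reductions}
Lemma~\ref{lem:double} permits larger ratios at higher precision. The early passes
have low degree, so extra precision is inexpensive there.

\begin{corollary}\label{cor:prec}
Assume \eqref{eq:H}, with $k$ known. In each case below, \eqref{eq:final} holds
with probability at least $1-\delta^2$, and a refinement step uses $\OO(k)$
products.
\begin{enumerate}
\item If $\eps\le\delta^{45+20s}$ for an integer $s\ge2$, then the first loop needs
$\OO(k)$ products and at most $\lceil\log_s\lceil30k\rceil\rceil$ reductions.
\item Let the working accuracy be $\eps=\delta^{85}$. Suppose that, for each
integer $s\ge1$, the operations \eqref{eq:model} can be performed with accuracy
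$\eps^s$ at $\OO(s^2)$ times their usual cost. Then the first loop needs
$\OO(\log\log(30k))$ reductions, and its products cost as much as $\OO(k)$ ordinary
products.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, take $N_t=\min\{s^t,\lceil30k\rceil\}$ in
Lemma~\ref{lem:double}.

For the second, let $a=\lceil\log_2(30k)\rceil$. Put $e_0=0$ and
$e_{i+1}=\min\{a,\,e_i+1+\lfloor e_i/4\rfloor\}$. The first index $R$ with $e_R=a$ is
$\OO(\log a)$. Take $N_t=2^{a-e_{R-t}}$ for $t\le R$, and $N_{R+1}=2^a$. Then
$s_t\le2\cdot2^{e_{R-t}/4}$, and accuracy $\eps^{s_t}$ suffices in pass $t$. Since
$e_i\ge i$ for $i\le R$, the cost of the products is of order
\[
\sum_{t=1}^RN_ts_t^2\le4\cdot2^a\sum_{i<R}2^{-e_i/2}=\OO(k).
\]
The analysis of the second loop is unchanged.
\end{proof}

\section{Examples and a Lower Bound}

The examples in this section are analytical. We report no numerical experiments.

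\subsection*{Diagonalizable Matrices}
If $A=XDX^{-1}$ with $D$ diagonal, then $\Lambda_\delta$ lies in the union of the
discs of radius $\kappa(X)\delta$ about the eigenvalues. The first condition in
\eqref{eq:H} holds if a residual polynomial of degree $k$ is bounded by $\delta$ on
these discs. This is a complex analogue of the small intervals in Greenbaum's
description of finite-precision conjugate gradients \cite{Greenbaum89}. Outliers,
clusters and eigenvalues on all sides of the origin are allowed.

\subsection*{Highly Non-Normal Matrices}
Bidiagonal Toeplitz matrices are among the test problems in \cite{Thomas22}. Let
$A=(I+aZ)/2$, where $Z$ is the nilpotent shift and $0<a<1-2\delta$. This matrix is
defective, but $|1-2z|\le a+2\delta$ on $\Lambda_\delta$. Hence
$\gamma\ge-\ln(a+2\delta)$ for every $n$. In contrast, if $\Lambda_\delta$ contains
or encircles the origin, then $\gamma=0$. Neither \eqref{eq:psa} nor
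Theorem~\ref{thm:main} then gives convergence, although exact GMRES still
terminates for nonsingular $A$.

\subsection*{Ill-Conditioned Diagonal Matrices}
A nested family of diagonal matrices shows that the number of reductions must grow
with $k$. A \emph{Krylov algorithm with budget $N$} is a deterministic procedure
that starts from $\vect{b}$, forms at most $N$ further vectors by products with $A$
and linear combinations, and returns one of them. Its only information about $A$
comes from reductions. Each reduction may return the computed inner products of
all vectors formed so far. Scalar computations are unrestricted and may depend on
$\delta$.

\begin{theorem}\label{thm:lower}
Let $R\ge0$, $\alpha\ge1$ and $N\ge1$ be integers, and put
\[
m=R+1,\qquad d=\alpha(m+2)+1,\qquad k=(m+3)(4d)^m .
\]
There are arbitrarily small $\delta$ with the following property. For every Krylov
algorithm with budget $N$ and at most $R$ reductions, there are a positive diagonal
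matrix $A$ satisfying $1/2\le\|A\|_2\le1$ and \eqref{eq:H}, a unit vector
$\vect{b}$ with entries at least $k^{-1/2}$, and errors allowed by \eqref{eq:model}
with $\eps=\delta^\alpha$, such that the output satisfies
$\|\vect{b}-A\vect{x}\|_2\ge k^{-1/2}$.
\end{theorem}

\begin{proof}
Let $S$ be a power of two that is sufficiently large in terms of $R$, $\alpha$ and
$N$, and let $\delta=S^{-m-2}$. Let $\phi$ be the polynomial of degree $d$ with
$\phi(\sin^2\theta)=\sin^2(d\theta)$. For $y\in[0,1]$, all $d$ roots of
$\phi(\lambda)=y$ lie in $[0,1]$, and they are at least $y/d^2$. Counting roots with
multiplicity, define the positive operator
\[
(\LL h)(y)=\frac1d\sum_{\phi(\lambda)=y}h(\lambda/S).
\]
Given $c_1,\dots,c_m\in[1/2,1]$, let $\nu_m$ be the unit mass at $1$, and define
probability measures by
\begin{equation}\label{eq:nu}
\int h\,d\nu_{j-1}=\tfrac12h(c_j)+\tfrac12\int\LL h\,d\nu_j,\qquad j=m,\dots,1 .
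\end{equation}
Let $A$ list the atoms of $\nu_0$, with multiplicity, and let $\vect{b}$ list the
square roots of their masses. The order $n$ and the vector $\vect{b}$ do not depend
on the $c_j$. Every mass is at least $(2d)^{-m}\ge1/k$, so $n\le k$. The atoms of
each $\nu_j$ are at least $(d^2S)^{-m}\ge\delta$, and $\|A\|_2=c_1$.

\emph{Verification of \eqref{eq:H}.} Put $P_m(\lambda)=(1-\lambda)^{m+3}$ and
\[
P_{j-1}(\lambda)=P_j(\phi(S\lambda))\,(1-\lambda/c_j)^{3dD_j},\qquad D_j=\deg P_j .
\]
Then $P_j(0)=1$ and $D_0=k$. The zeros of $P_j$ are atoms of $\nu_j$, so
$|P_j(y)|\le(1+|y|/\delta)^{D_j}$. Let $B\ge1$ be a Lipschitz constant for $\phi$ on
$\DD$, and let $r_j=\delta(BS)^j\le1/(2S)$. We claim that
$|P_j|\le2^{m-j}S^{-m-3}$ within distance $r_j$ of the atoms of $\nu_j$.

The claim is clear for $j=m$. Assume it for $j$. If $|\lambda-c_j|\le r_{j-1}$, then
$|1-\lambda/c_j|\le1/S$. Also $1+|\phi(S\lambda)|/\delta\le S^{2d}$, because
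$d\ge m+3$. Hence $|P_{j-1}(\lambda)|\le S^{-dD_j}\le S^{-m-3}$. If $\lambda$ is
within $r_{j-1}$ of any other atom of $\nu_{j-1}$, then $\phi(S\lambda)$ is within
$r_j$ of an atom of $\nu_j$. The second factor of $P_{j-1}$ is then at most
$(1+4/S)^k\le2$ in modulus. This proves the claim. For $j=0$ it gives
$|P_0|\le\delta$ on $\Lambda_\delta$, so \eqref{eq:H} holds for large $S$.

\emph{Two facts about polynomials.} Let $D=2N+2$, and let $\|\cdot\|$ be the maximum
norm on $[0,1]$. There is a constant $M$, depending only on $N$, such that the moduli
of the coefficients of any $Q\in\PP_D$ sum to at most $M\|Q\|$. By Newton's
identities, $\LL\lambda^e$ is a polynomial of degree at most $e/d$. It is constant for
$e<d$, and it is bounded by $S^{-d}$ on $[0,1]$ for $e\ge d$. Thus there is a linear
functional $\Theta$ on $\PP_D$, independent of the $c_j$, with
\begin{equation}\label{eq:hide}
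\|\LL Q-\Theta(Q)\|\le MS^{-d}\|Q\| .
\end{equation}
Next, fix a set $Y\subset[1/2,1]$ of $D(N+1)+1$ points. The maximum over any $D+1$ of
them is a norm on $\PP_D$. Hence there is $\tau>0$, depending only on $N$, such that
each $Q\in\PP_D$ satisfies $|Q(c)|\ge\tau\|Q\|$ for all but at most $D$ points
$c\in Y$. Call such a point good for $Q$. Any $N+1$ polynomials have a common good
point. We take $S\ge M/\tau$.

\emph{Choice of the errors.} Let all products and linear combinations be exact, so
that each vector is $p(A)\vect{b}$ with $p\in\PP_N$. We may assume that exactly $R$
reductions occur. We choose $c_j$ at reduction $j$ and return values that depend only
on $c_1,\dots,c_j$.

At that moment the polynomials $p_a$ of the vectors formed so far are determined. Put
$h_{ab}=p_a\bar p_b$, where the bar conjugates coefficients, and
$Q_{ab}=\LL^{j-1}h_{ab}$. Choose $c_j$ good for all the $Q_{aa}$. By \eqref{eq:nu},
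the exact inner product is
\[
\sum_{i\le j}2^{-i}(\LL^{i-1}h_{ab})(c_i)+2^{-j}\int\LL Q_{ab}\,d\nu_j .
\]
Return this expression with the integral replaced by $\Theta(Q_{ab})$. Positivity of
$\LL$ gives $|Q_{ab}|^2\le Q_{aa}Q_{bb}$ on $[0,1]$, and also
\[
\|p_a(A)\vect{b}\|_2^2\ge2^{-j}Q_{aa}(c_j)\ge2^{-j}\tau\|Q_{aa}\| .
\]
By \eqref{eq:hide}, whatever the later $c_i$ are, the error is at most
\[
\frac{M}{\tau}S^{-d}\,\|p_a(A)\vect{b}\|_2\,\|p_b(A)\vect{b}\|_2 .
\]
This is admissible, because $MS^{-d}/\tau\le S^{1-d}=\delta^\alpha$.

\emph{The final residual.} The output has residual $q(A)\vect{b}$, where $q(0)=1$,
$\deg q\le N+1$, and $q$ is determined by $c_1,\dots,c_R$. Let $Q=\LL^R(q\bar q)$.
This polynomial is nonnegative on $[0,1]$, and $Q(0)\ge d^{-R}$ because $\phi(0)=0$.
Choose $c_m$ good for $Q$. On $[0,1/S]$ we have $Q\ge Q(0)-M\|Q\|/S$. Therefore
\[
\|q(A)\vect{b}\|_2^2\ge2^{-m}\bigl(Q(c_m)+(\LL Q)(1)\bigr)
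\ge2^{-m}\Bigl(\tau\|Q\|+Q(0)-\frac MS\|Q\|\Bigr)\ge2^{-m}d^{-R}\ge\frac1k .\qedhere
\]
\end{proof}

Since $\ln k\le2m\ln(4d)$, $d\le4\alpha m$ and $m\le\ln k$, these problems require at
least
\[
m\ge\frac{\ln k}{2\ln(16\alpha\ln k)}
\]
reductions. For these matrices, \eqref{eq:G} holds with $G=\vect{b}$ and a coordinate
vector $\vect{y}$. Algorithm~\ref{alg:main} with $G=\vect{b}$ is then itself a
deterministic Krylov algorithm, and its first refinement step has residual at most
$2\delta$. The upper and lower bounds thus apply to the same class of algorithms. For
fixed $\alpha\ge85$ they differ by a factor $\OO(\log\log k)$. For
$\alpha\ge\max\{85,\ln k\}$, the lower bound and the first part of
Corollary~\ref{cor:prec} agree up to a constant factor.

\section{Conclusions}

Under condition \eqref{eq:H}, and with $\OO(\log(1/\delta))$ bits per vector entry,
the convergence that the pseudospectral bound guarantees for $k$ steps of GMRES is
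available with $\OO(k)$ products and $\log_2k+6$ global reductions. With high
probability the result is backward stable for all admissible rounding errors. The
reductions do not involve the right-hand side, so further systems with the same matrix
need none.

The proof rests on the inclusion \eqref{eq:inv}. An enclosure on which the Green's
function is $\OO(\ell/N)$ yields a stable recurrence of degree $2N$ that represents the
relevant polynomials with moderate coefficients. One Gram matrix for that recurrence
halves the bound on the Green's function. The precision therefore controls the ratio
of successive degrees, and the degrees can grow geometrically.

Three questions remain. The constants and the exact scalar computations must be
replaced by practical choices before the method can compete with one-reduce GMRES in
software. The lower bound requires $\delta$ to be very small in terms of the budget,
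and it does not cover additional random starting vectors, so fewer reductions may
suffice outside that setting. Finally, we do not know how much of the convergence of
GMRES beyond the bound \eqref{eq:psa} can be retained with logarithmically many
reductions.

\end{document}
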